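# Recovering All but Boundedly Many Variables from Selection Bias in Discrete Models with Low-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample selected on a variable $W$ with $d$ levels reveals $p(x\mid w)$, but not the population distribution $p(x)$. Evans and Didelez showed that constraints on $p(x)$ can undo the selection at generic parameter values. We give guarantees that hold at *every* positive parameter value. Suppose that each component of $X$ has at most $b$ levels, and that $\log p(x)$ has no interaction among more than $k$ variables. No graph or independence need be known, and $W$ may depend on $X$ in any way. Then there is a set $J$ of at most $kb^k(d-1)$ variables, however many there are in total, such that the distribution of all the others given $X_J$ is determined up to $2^{k(d-1)}$ candidates. The bound on $J$ is within a factor $kb$ of the best possible. A larger, still bounded, set reduces the number of candidates to $2^{d-1}$, which cannot be improved in general.

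For a known directed acyclic graph, the mechanisms that are not finitely identified at a given configuration lie on $d-1$ directed paths. For sparse graphs with conditional probabilities bounded away from zero, we give uniform finite-sample guarantees. With $N$ observations per stratum their error is of order $N^{-1/(2d)}$, and this exponent is optimal.

## 1 Introduction

In a case-control study, and in many other designs, the chance of entering the sample depends on an observed variable $W$. The data describe each stratum $p(x\mid w)$ correctly, but the weights $p(w)$ needed to reassemble the population are missing. Evans and Didelez [10] observed that the weights can often be found without outside information, because wrong weights violate what is known about $p(x)$.

Their guarantee is generic. It holds off an algebraic set of parameters, which they describe fully only for a single independence and binary $W$. As they point out, this set contains sub-models of real interest, and estimation is unstable near it. A sparse or low-dimensional model for $p(w\mid x)$ is itself a null set, so a generic result says nothing about it.

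Here we bound the damage that selection can do anywhere in the parameter space. If the population has interactions of bounded order, then up to a finite ambiguity selection conceals only a bounded number of variables.

**Example 1.1.** Let $W$ be disease status, and let $X_1,\dots,X_n$ be binary exposures. Suppose only that their population distribution has no interactions beyond pairs:
$$p(x)\propto\exp\Big(\sum_i\lambda_ix_i+\sum_{i<j}\lambda_{ij}x_ix_j\Big).$$
Every pair may interact, so there need be no independence at all. A proposed prevalence $\alpha$ gives the population $\alpha p(x\mid 1)+(1-\alpha)p(x\mid 0)$. Setting one of its three-way interactions to zero gives an equation of degree at most four in $\alpha$. So either at most four prevalences are possible, or every equation is vacuous.

The second case does occur. Let $T=(1-x_1)x_2+x_1x_3$, and let the risk of disease be $0.1+0.1\,T$. Since $T$ is binary, a change of prevalence multiplies $p(x)$ by a constant times $t^T$ for some $t$. This creates no three-way interaction.

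Our main theorem shows that such examples are always small. If the risk depends on nine or more exposures, in any way whatever, then at most four prevalences are possible.

With more than two strata, the set of possible weights may be curved and have many components. Theorem 3.1 shows that its positive-dimensional pieces still involve only a bounded number of variables. As a consequence, the rank condition that [10] found to be necessary for identification is also sufficient in low-order models, provided that it survives conditioning on a bounded number of variables (Corollary 3.3).

### 1.1 Previous Work and Set-Up

Graphical theories of recovery ask for one formula that is valid throughout a causal model [3, 7]; see [6] for ancestral graphs. They give negative answers for the effects of exposures on an outcome that drives selection. Armen and Evans [2] show that selection affects only ancestors of the selection variables, which gives no information when every variable may be such an ancestor.

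With an unrestricted exposure distribution, even a logistic model leaves the prevalence unidentified [17]. Chatterjee and Carroll [5] identify it from a logistic model together with an independence. Qiu et al. [18] obtain identification from restrictions on the class of distributions. We restrict only $p(x)$, as in [10]. Our concern with uniform guarantees follows Robins et al. [19].

The closest mathematical result is the splitting theorem of Lovitz and Petrov [14] for product tensors. For mutually independent variables ($k=1$), it yields Theorems 3.1 and 3.4 with the better bound $|J|\le d-1$. It could also replace Lemma 4.1 in the proof of Theorem 4.2(i). We know of no counterpart for interacting variables. The final counting step in our main proof is that of Nisan and Szegedy [16], who bounded the number of variables in a Boolean function of low degree. The new step is to obtain low degree from orders of vanishing on the set of possible weights.

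Section 2 fixes notation and Section 3 contains the main results. Section 4 treats directed acyclic graphs (DAGs), Section 5 finite samples, and Section 6 causal effects.

## 2 Identifiability

Let $X=(X_v:v\in V)$ take values in $\mathcal X=\prod_v\mathcal X_v$, where $|V|=n$ and $2\le|\mathcal X_v|\le b$. Let $W$ have $d\ge2$ levels. Throughout, $p(x,w)>0$ and the margin $p(x)$ lies in a model $\mathcal M$. Nothing else is assumed about $p(w\mid x)$.

Until Section 5 the strata $p(x\mid w)$ are treated as known. The joint distributions compatible with them form the *fibre*
$$F(p)=\Big\{\alpha(w)p(x\mid w):\ \alpha>0,\ \sum_w\alpha(w)=1,\ \sum_w\alpha(w)p(\cdot\mid w)\in\mathcal M\Big\}.$$
The $X$-margins of its members lie in the linear span of the strata, which has dimension at most $d$.

**Definition 2.1.** A parameter is *$L$-identified at $p$* if it takes at most $L$ values on $F(p)$. It is *finitely identified at $p$* if this holds for some $L$.

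The next lemma supplies examples in which identification fails.

**Lemma 2.2.** *Let $T:\mathcal X\to\{0,\dots,d-1\}$. Let $W$ be set to $T(X)$ with probability $1/2$, and otherwise be drawn uniformly from $\{0,\dots,d-1\}$. For every $t$ near $1$, some positive weights on the strata give a margin proportional to $p(x)t^{T(x)}$.*

*Proof.* The function $h(w)=2t^w-d^{-1}\sum_{j=0}^{d-1}t^j$ is positive for $t$ near $1$, and $E[h(W)\mid X]=t^{T(X)}$. Take $\alpha(w)\propto h(w)p(w)$. □

## 3 Hierarchical Marginal Models

A function on $\mathcal X$ has *order at most $k$* if it is a sum of functions that each depend on at most $k$ variables. For $k\ge1$, let $\mathcal H_k$ be the set of positive distributions whose logarithm has order at most $k$. This one model contains the positive distributions of every DAG with at most $k-1$ parents per vertex. The restriction is on the margin of $X$, so $W$ may interact with all the variables at once.

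**Theorem 3.1.** *Let $\mathcal M=\mathcal H_k$. For every $p$ there is a set $J\subseteq V$, determined by the strata, with*
$$|J|\le k\,b^k(d-1),$$
*such that the table $p(x_{V\setminus J}\mid x_J)$ is $2^{k(d-1)}$-identified at $p$.*

We need three standard facts about order. A *$j$-cube* is a product subset of $\mathcal X$ in which $j$ variables take two values and the rest are fixed. It splits by parity into halves $C^+$ and $C^-$. Let $\xi$ be uniform on $\mathcal X$, and obtain $\xi^v$ from it by redrawing coordinate $v$ independently.

**Lemma 3.2.** *Let $h:\mathcal X\to\mathbb R$.*

*(i) It has order at most $j$ if and only if $\sum_{C^+}h=\sum_{C^-}h$ for every $(j+1)$-cube.*

*(ii) If $h\ne0$ has order at most $j$, then $P(h(\xi)\ne0)\ge b^{-j}$.*

*(iii) If $h$ has order at most $j$, then $\sum_vE\big(h(\xi)-h(\xi^v)\big)^2\le2j\,Eh(\xi)^2$.*

Proofs are included in the appendix.

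*Proof of Theorem 3.1.* Let $U$ be the complex span of the strata. For $x\in\mathcal X$, let $\ell_x$ be the linear form $u\mapsto u(x)$ on $U$. These forms are non-zero and span a space of dimension at most $d$.

*Step 1: the candidates.* The affine space $\{u\in U:\sum_xu(x)=1\}$ has dimension at most $d-1$. On it, consider the equations
$$\prod_{x\in C^+}\ell_x=\prod_{x\in C^-}\ell_x,\tag{1}$$
one for each $(k+1)$-cube. They have degree at most $2^k$. By Lemma 3.2(i), the $X$-margin of every member of $F(p)$ satisfies them.

Bézout's inequality says that a subset of $\mathbb C^m$ defined by any number of equations of degree at most $D$ has at most $D^m$ irreducible components [12]. Let $Y_1,\dots,Y_L$ be those components of (1) that contain the margin of some member of $F(p)$. Then $L\le2^{k(d-1)}$. By positivity, no $\ell_x$ vanishes identically on any $Y_i$.

Write $x\sim y$ if $\ell_y/\ell_x$ is constant on each $Y_i$. Let $J$ consist of the variables $v$ for which some two points differing only at $v$ are inequivalent. Points that agree on $J$ are then equivalent. So for a margin $q\in Y_i$, the ratios $q(y)/q(x)$ with $y_J=x_J$ depend only on $i$. These ratios determine $q(x_{V\setminus J}\mid x_J)$. It remains to bound $|J|$.

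*Step 2: orders of vanishing.* Let $\nu$ be a discrete valuation of the function field of some $Y_i$ that is zero on non-zero constants. Put $g(x)=\nu(\ell_x)$. The functions $g$ obtained in this way have three properties.

(a) Each has order at most $k$. This follows by applying $\nu$ to (1) and using Lemma 3.2(i).

(b) Each is constant on equivalence classes, and if $y\not\sim x$ then some $g$ has $g(y)<g(x)$. Indeed, $\ell_y/\ell_x$ is non-constant on some $Y_i$. It therefore has a pole along a prime divisor of the normalized projective closure of $Y_i$. Take $\nu$ to be the order along that divisor.

(c) If $g(y)<g(z)$ for all $z\in S$, then $\ell_y$ is not in the span of $\{\ell_z:z\in S\}$. This holds because $\nu(f+f')\ge\min\{\nu(f),\nu(f')\}$.

*Step 3: every class has an indicator of order at most $k(d-1)$.* Fix a class $[x]$ and put $S_0=\mathcal X$. Suppose that $S_j$ strictly contains $[x]$. By (b), we can choose $g_j$ so that $a_j=\min_{S_j}g_j$ is less than $g_j(x)$. Put
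$$S_{j+1}=\{z\in S_j:g_j(z)>a_j\}.$$
This set still contains $[x]$. By (c), the span of $\{\ell_z:z\in S_j\}$ loses dimension at each step, and it always contains $\ell_x$. The process therefore stops with $S_m=[x]$ for some $m\le d-1$.

Now consider the function
$$z\longmapsto\prod_{j=0}^{m-1}\frac{g_j(z)-a_j}{g_j(x)-a_j}.$$
It equals $1$ on $[x]$. Any other $z$ lies in some $S_j\setminus S_{j+1}$, where $g_j(z)=a_j$. So this function is the indicator of $[x]$, and by (a) its order is at most $k(d-1)$.

*Step 4: counting variables.* Apply Lemma 3.2(iii) to each class indicator and add the results. The indicators sum to one, and exactly two of them change when $\xi\not\sim\xi^v$. Hence
$$\sum_vP(\xi\not\sim\xi^v)\le k(d-1).\tag{2}$$

Let $v\in J$. By (b), there are a function $g$ and two levels $s,s'$ of $X_v$ for which $g(s,\cdot)-g(s',\cdot)$ is not identically zero. By (a), this difference has order at most $k-1$. By Lemma 3.2(ii), with probability at least $b^{-(k-1)}$ the function $g(\cdot,\xi_{V\setminus v})$ is non-constant. When it is, redrawing coordinate $v$ changes its value with probability at least $1/b$. Thus $P(\xi\not\sim\xi^v)\ge b^{-k}$, and (2) gives the bound on $|J|$. □

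Lemma 3.1 of [10] shows that finite identification of the joint distribution requires the strata to be linearly independent. We obtain a partial converse, with a condition that involves only the observed tables.

**Corollary 3.3.** *Let $\mathcal M=\mathcal H_k$. Suppose that for every $J$ with $|J|\le kb^k(d-1)$ there is a value $x_J$ at which the $d$ vectors $p(\,\cdot\,,x_J\mid w)$ are linearly independent. Then $p(x,w)$ is $2^{k(d-1)}$-identified at $p$.*

*For $d=2$, the condition says exactly that $p(w\mid x)$ depends on more than $kb^k$ variables.*

*Proof.* Take $J$ from Theorem 3.1 and the corresponding $x_J$. If weights $\alpha$ and $\alpha'$ give the same conditional distribution given $x_J$, then $\sum_w\alpha(w)p(\cdot,x_J\mid w)$ and $\sum_w\alpha'(w)p(\cdot,x_J\mid w)$ are proportional. Linear independence forces $\alpha=\alpha'$. For $d=2$, the two vectors are dependent for every $x_J$ precisely when $p(w\mid x)$ is a function of $x_J$. □

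### 3.1 Optimal Bounds

By enlarging $J$ we can make the number of candidates independent of $k$.

**Theorem 3.4.** *Let $\mathcal M=\mathcal H_k$. There is a constant $R=R(k,b,d)$ such that for every $p$ some set $J$ with $|J|\le R$ has the following properties. For each $x_J$, the distribution $p(\,\cdot\mid x_J)$ is $d$-identified at $p$. The whole table $p(x_{V\setminus J}\mid x_J)$ is $2^{d-1}$-identified at $p$.*

The proof, in Appendix A.1, gives no explicit value for $R$. If the condition of Corollary 3.3 holds for sets of size up to $R$, the argument of that corollary now leaves at most $d$ joint distributions. This extends the bound of two solutions in [10].

**Example 3.5.** Let $Z$ consist of $k-1$ variables with $b$ levels each. For each value $z$, take $d-1$ binary variables $X_{z,i}$. Let all these variables be independent and uniform, and apply Lemma 2.2 with
$$T=\sum_z\sum_{i=1}^{d-1}1\{Z=z\}X_{z,i}.$$
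Since $T$ has order at most $k$, each margin proportional to $t^T$ lies in $\mathcal H_k$. When $Z=z$, the odds of $X_{z,i}=1$ given all other variables are $t$. So any $J$ giving finite identification contains all $b^{k-1}(d-1)$ variables $X_{z,i}$. The bound of Theorem 3.1 is therefore tight within a factor $kb$.

**Example 3.6.** Let $Q_1,\dots,Q_d$ make $n$ binary variables independent and identically distributed, with $d$ different means in $(0,1)$. Let $\bar Q$ be their average. For small $\eta>0$, take as strata the positive distributions $(1+\eta)Q_w-\eta\bar Q$. Every $Q_w$ is a mixture of these with positive weights. So the number $d$ in Theorem 3.4 cannot be reduced.

Next let $k\ge2$ and $b\ge d$, and add a variable $Z$ that is uniform on $\{0,\dots,d-1\}$. For $\sigma\in\mathbb R^{d-1}$, with $\sigma_0=0$, put
$$q_\sigma(z,x)=d^{-1}\{(1-\sigma_z)Q_1(x)+\sigma_zQ_2(x)\}.$$
Choose a simplex containing $[0,1]^{d-1}$ in its interior. If $Q_2$ is close enough to $Q_1$, its $d$ vertices give positive distributions, which we take as strata. The $2^{d-1}$ distributions with $\sigma\in\{0,1\}^{d-1}$ lie in $\mathcal H_2$. Their conditional tables differ as soon as $J$ omits one binary variable. So $2^{d-1}$ cannot be reduced either.

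## 4 Independences and Directed Acyclic Graphs

Known independences allow a sharper conclusion. We state the key lemma with an error term, for use in Section 5. It is a quantitative form of the usual triangular argument for linear independence of product measures.

**Lemma 4.1.** *Let $C,A_1,\dots,A_d$ be events and $q_0,\dots,q_d$ distributions. Suppose that, under each $q_l$, the event $C$ has probability at least $\rho>0$ and the $A_i$ are mutually independent given $C$. Write $\theta_{il}=q_l(A_i\mid C)$, and suppose that*
$$|\theta_{ii}-\theta_{il}|\ge\delta>0\qquad\text{for }0\le l<i\le d.$$
*Let $m_0,\dots,m_d$ be linearly dependent measures with $|q_l(E)-m_l(E)|\le\varepsilon$ for all $l$ and all events $E=C\cap\bigcap_{i\in S}A_i$. Then $\delta\le4(2\varepsilon/\rho)^{1/d}$.*

*Proof.* Choose $c_l$ with $\sum c_lm_l=0$ and $\sum|c_l|=1$. For $0\le j\le d$, put $f_j=1_C\prod_{i>j}(1_{A_i}-\theta_{ii})$ and
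$$y_{jl}=c_lE_{q_l}f_j=c_l\,q_l(C)\prod_{i>j}(\theta_{il}-\theta_{ii}).$$
Expanding $f_j$ in indicators of the events $E$ gives coefficients of total absolute value at most $2^d$. Hence $|\sum_ly_{jl}|\le2^d\varepsilon$.

We have $y_{jl}=0$ for $l>j$, and $|y_{jl}|\le|y_{j-1,l}|/\delta$ for $l<j$. The remaining term satisfies $|y_{jj}|\le2^d\varepsilon+\sum_{l<j}|y_{jl}|$. So the sums $s_j=\sum_l|y_{jl}|$ obey
$$s_0\le2^d\varepsilon,\qquad s_j\le2^d\varepsilon+2s_{j-1}/\delta.$$
Since $\delta\le1$, we get $\rho\le s_d\le2\cdot2^d\varepsilon\,(2/\delta)^d$. □

Let $\mathcal M$ be the positive distributions that factorize according to a DAG $\mathcal G$ on $V$. Call $v$ *hidden at $x$* if the number $p(x_v\mid x_{\mathrm{pa}(v)})$ is not $d$-identified at $p$. Paths below may intersect, and may consist of a single vertex.

**Theorem 4.2.**

*(i) For every $p$ and $x$, the vertices hidden at $x$ lie on at most $d-1$ directed paths of $\mathcal G$.*

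*(ii) Conversely, take at most $d-1$ directed paths, and suppose that each vertex lying on $j$ of them has at least $2^j$ levels. Then there are $p$ and $x$ such that $p(x_v\mid x_{\mathrm{pa}(v)})$ is not finitely identified for any $v$ on these paths.*

*(iii) If every vertex has at most $k-1$ parents, then the vertices hidden at some $x$ lie on at most $b^k(d-1)$ directed paths.*

*Proof.* An *antichain* is a set of vertices none of which is a proper ancestor of another. By Dilworth's theorem [8], a set with no antichain of size $m+1$ lies on $m$ directed paths.

For (i), suppose that an antichain $A=\{v_1,\dots,v_d\}$ is hidden at $x$. Both $\mathrm{an}(A)$ and $\mathrm{an}(A)\setminus A$ are ancestral sets. So under every $q\in\mathcal M$, the events $A_i=\{X_{v_i}=x_{v_i}\}$ are independent given $C=\{X_{\mathrm{pa}(A)}=x_{\mathrm{pa}(A)}\}$, with probabilities $q(x_{v_i}\mid x_{\mathrm{pa}(v_i)})$.

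Each of these probabilities takes more than $d$ values on the fibre. We can therefore choose margins $q_0,\dots,q_d$ in turn so that $\theta_{ii}\ne\theta_{il}$ for $l<i$. They are linearly dependent, which contradicts Lemma 4.1 with $\varepsilon=0$.

For (iii), whether $v$ is hidden at $x$ depends on at most $k$ coordinates of $x$. A vertex hidden somewhere is thus hidden at a uniformly random $x$ with probability at least $b^{-k}$. By (i), an antichain has at most $b^k(d-1)$ such vertices.

Part (ii) is proved in the appendix. □

So, for variables with enough levels, the least number of strata that can hide a non-empty set of vertices at one configuration is one more than the size of its largest antichain.

## 5 Finite Samples

Suppose that we have $N$ independent draws from each stratum, with empirical distributions $\hat p(x\mid w)$. Given an integer $s$ and $\eta\in(0,1)$, put
$$\varepsilon=\sqrt{\frac{\log\{2d(nb)^s/\eta\}}{2N}}.$$
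Let $\hat F$ consist of those $q\in\mathcal M$ for which some probability vector $\alpha$ satisfies
$$\Big|q(x_S)-\sum_w\alpha(w)\hat p(x_S\mid w)\Big|\le\varepsilon\qquad\text{for all }|S|\le s\text{ and all }x_S.$$
This is test inversion, as used for weak instruments [1]. There are at most $(nb)^s$ non-trivial events here. By Hoeffding's inequality, $\hat F$ contains $p(x)$ with probability at least $1-\eta$, for every $p$.

The question is whether $\hat F$ is informative. Call a parameter *resolved* if its range over $\hat F$ can be covered by $d$ closed intervals of radius $\delta$. Which parameters are resolved is determined by the data.

**Theorem 5.1.** *Let $\kappa>0$. The following hold for every data set and every configuration $x$.*

*(i) Let $\mathcal G$ be a known DAG with at most $k-1$ parents per vertex. Let $\mathcal M$ consist of its distributions whose conditional probabilities given parents are all at least $\kappa$. Take*
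$$s=kd,\qquad\delta=6\kappa^{1-k}\varepsilon^{1/d}.$$
*Then $p(x_v\mid x_{\mathrm{pa}(v)})$ is resolved for all $v$ outside $d-1$ directed paths.*

*(ii) Let $\mathcal M$ consist of the distributions that are Markov to some undirected graph of maximum degree at most $\Delta\ge1$, and whose full conditional probabilities are all at least $\kappa$. The graph is not known. Take*
$$s=d+d(d+1)\Delta,\qquad\delta=12\kappa^{-(d+1)\Delta}\varepsilon^{1/d}.$$
*Then $p(x_v\mid x_{V\setminus v})$ is resolved for all but at most $d^4\Delta/2$ vertices $v$.*

*Proof of (i).* Suppose that an antichain of $d$ vertices is unresolved, and define $C$ and $A_i$ as in Theorem 4.2. We can choose $q_0,\dots,q_d\in\hat F$ in turn with $|\theta_{ii}-\theta_{il}|>\delta$ for $l<i$. Their fitted mixtures $m_l$ lie in the span of the $d$ empirical strata. The events of Lemma 4.1 involve at most $kd$ variables, and $q_l(C)\ge\kappa^{(k-1)d}$. The lemma gives $\delta\le4\sqrt2\,\kappa^{1-k}\varepsilon^{1/d}$, a contradiction. Now apply Dilworth's theorem. □

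Part (ii) is proved in the appendix. In both parts the error is of order $(\log n/N)^{1/(2d)}$. We need no lower bound on $p(w)$ or on the strength of any dependence. The power of $N$ cannot be improved, even if we allow longer lists and ask for just one correct parameter.

**Proposition 5.2.** *Fix either model of Theorem 5.1, with $\kappa<1/b$. Fix a configuration $x$ and an integer $L$. There is $c>0$, not depending on $N$, with the following property. For any estimator that reports $L$ numbers for each vertex, there is a $p$ under which, with probability more than $1/2$, no reported number is within $cN^{-1/(2d)}$ of its target.*

The proof, in the appendix, uses moment matching, as in lower bounds for finite mixtures [11].

## 6 Causal Models and Examples

**Example 6.1.** Let $X$ be a set of causes of $W$, with no unmeasured confounding between $X$ and $W$. Odds ratios are always available from the strata. Risk ratios satisfy
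$$\frac{p(w\mid do(x))}{p(w\mid do(x'))}=\frac{p(x\mid w)}{p(x'\mid w)}\cdot\frac{p(x')}{p(x)}.$$
If $p(x)\in\mathcal H_k$, Theorem 3.1 determines all these ratios with $x_J=x'_J$ simultaneously, up to $2^{k(d-1)}$ candidates. In particular, the controlled direct risk ratios of all but $kb^k(d-1)$ exposures are finitely identified. This holds even where $p(w)$ is not.

The exposures may be confounded with one another. The observed margin of a DAG with latent variables factorizes over districts, with each factor involving one district and its parents [9]. It is enough that each such set has at most $k$ members. The graph itself need not be known.

**Example 6.2.** Suppose that $X$ follows a known causal DAG with at most $k-1$ parents per vertex. Let $W$ be a further childless vertex with arbitrary parents, and assume no unmeasured confounding. Adjusting for the parents of $v$ gives
$$p(w\mid do(x_v))=p(w)\sum_{x_{\mathrm{pa}(v)}}\frac{p(x_v,x_{\mathrm{pa}(v)}\mid w)}{p(x_v\mid x_{\mathrm{pa}(v)})}.$$
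The factor $p(w)$ cancels in a ratio. By Theorem 4.2(iii), the total causal risk ratio of $X_v$ is finitely identified for every $v$ outside $b^k(d-1)$ directed paths.

These conclusions are consistent with the impossibility results of [3, 7]. Any one effect may be concealed at some parameter value. Our results limit how many can be concealed at the same parameter value.

## 7 Discussion

Theorem 3.1 is informative when there are many variables and few strata. Its proof uses $d$ only as a bound on the dimension of the span of the strata, so the rank of the table $p(x\mid w)$ may be used instead. Some such bound is necessary: with $n+1$ strata, Lemma 2.2 hides all of $n$ independent binary variables.

Several quantitative questions remain. We do not know whether the size bound of Theorem 3.1 and the candidate bound of Theorem 3.4 can be achieved together. Our finite-sample results cover sparse graphs, not the whole of $\mathcal H_k$, and we make no claim about the cost of computing $\hat F$. Finally, the rate $N^{-1/(2d)}$ is slow unless $d$ is small. Proposition 5.2 shows that no estimator can avoid this uniformly over these models.

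## A Proofs

Every function on $\mathcal X$ has a unique analysis-of-variance expansion $h=\sum_Ah_A$. Here $h_A$ depends only on $x_A$ and has uniform mean zero in each of those variables. The terms are orthogonal, and the order of $h$ is the largest $|A|$ with $h_A\ne0$. If $A$ is maximal by inclusion among the non-zero terms, then $h_A$ remains the $A$-term however variables outside $A$ are fixed.

*Proof of Lemma 3.2.* (i) A function of at most $j$ variables has zero alternating sum on every $(j+1)$-cube. Conversely, fix a base point. Möbius inversion writes $h(x)$ as a sum over sets $A$ of alternating sums, taken between the base point and $x$ in the coordinates $A$. Each depends only on $x_A$. For $|A|>j$, it is either zero or a signed sum of alternating sums over $(j+1)$-cubes.

(ii) Take a maximal $A$ with $h_A\ne0$. For each value of the other variables, $h$ is non-zero at one or more of the at most $b^j$ values of $x_A$.

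(iii) The left side equals $2\sum_A|A|\,Eh_A^2$. □

*Proof of Theorem 4.2(ii).* Along each path run an independent binary Markov chain, which starts uniformly and copies its previous state with probability $3/4$. For a vertex on $j$ paths, fix a surjection $\mathcal X_v\to\{0,1\}^j$. Draw $X_v$ uniformly from the preimage of its $j$ bits. The resulting distribution is positive and factorizes according to $\mathcal G$.

Apply Lemma 2.2 with $T$ the sum of the final bits. Under $p(x)t^{T(x)}$, normalized, the chains remain independent and Markov, so the margin stays in $\mathcal M$. For a bit $s$ steps from the end of its path, the conditional odds of a $1$ are multiplied by
$$\frac{t+1+(t-1)2^{-s}}{t+1-(t-1)2^{-s}},$$
which is strictly increasing in $t$. Take $x$ with all bits equal to $1$. For each $v$ on a path, the probability of $x_v$ given $x_{\mathrm{pa}(v)}$ is then strictly increasing in $t$. □

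*Proof of Theorem 5.1(ii).* Suppose that $m>d^4\Delta/2$ vertices are unresolved. For each such $v$, choose a list of $d+1$ members of $\hat F$ whose values of $q(x_v\mid x_{V\setminus v})$ are pairwise more than $\delta$ apart. Choose a graph for each member, and let $H_v$ be the union of these graphs. It has degree at most $(d+1)\Delta$.

Draw $v_1,\dots,v_d$ independently and uniformly from the unresolved vertices. For $i\ne j$ and any $l$, at least one of $i,j$ differs from $l$. So $v_i$ and $v_j$ are adjacent in $H_{v_l}$ with probability at most $(d+1)\Delta/m$. The probability of any such adjacency, or of a repeated vertex, is at most
$$\binom d2\frac{d(d+1)\Delta+1}{m}\le\frac{d^4\Delta}{2m}<1.$$
Fix a draw with neither.

Take $q_0$ from the list of $v_1$. Then take $q_i$ from the list of $v_i$ so that its value at $v_i$ is more than $\delta/2$ from those of $q_0,\dots,q_{i-1}$. This is possible because each earlier value excludes at most one member of the list.

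Let $B$ be the set of neighbours of the $v_i$ in the graphs of $q_0,\dots,q_d$. It contains no $v_i$, and $|B|\le d(d+1)\Delta$. Under each $q_l$, the events $\{X_{v_i}=x_{v_i}\}$ are independent given $C=\{X_B=x_B\}$, with probabilities $q_l(x_{v_i}\mid x_{V\setminus v_i})$. Also $q_l(C)\ge\kappa^{|B|}$. Lemma 4.1, applied with the fitted mixtures, gives $\delta/2\le4\sqrt2\,\kappa^{-(d+1)\Delta}\varepsilon^{1/d}$, a contradiction. □

*Proof of Proposition 5.2.* Let $Q_t$ be the product distribution that gives $x_v$ probability $|\mathcal X_v|^{-1}+t$, and makes the other levels of $X_v$ equally likely. For small $t$ it lies in both models, and the target at $v$ is $|\mathcal X_v|^{-1}+t$. Expand $Q_t=\sum_jt^ja_j$, where $a_0$ is uniform and every other $a_j$ sums to zero.

For a small fixed $\lambda>0$, define positive distributions
$$r_0=a_0-\lambda\sum_{j=1}^{d-1}a_j,\qquad r_w=a_0+\lambda a_w\quad(1\le w<d).$$
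Let the weights $\alpha_t$ sum to one and satisfy $\alpha_t(w)-\alpha_t(0)=t^w/\lambda$ for $w\ge1$. Define strata
$$p_t(\cdot\mid w)=r_w+\sum_{j\ge d}t^ja_j.$$
For small $t$ the weights and strata are positive, and their mixture is exactly $Q_t$.

Each stratum has Kullback–Leibler divergence $O(t^{2d})$ from its value at $t=0$. Put $\tau=c_1N^{-1/(2d)}$ with $c_1$ small. By Pinsker's inequality, for $0\le t\le\tau$ the law of the data is within total variation $1/8$ of its law at $t=0$.

Take $M=4nL$ values $t=i\tau/M$, with $1\le i\le M$. Call the estimator successful for $t$ if some reported number is within $\tau/(3M)$ of its target under $Q_t$. Any output is successful for at most $nL$ of these values. So one of them has success probability at most $1/4$ under $p_0$, and hence at most $3/8$ under $p_t$. □

### A.1 Linear Independence of Log-Linear Distributions

The next two lemmas form a discrete analogue of Borel's theorem on the linear independence of exponentials of polynomials. We combine Artin's shortest-relation argument with the differencing of polynomial set functions used in recurrence theory [4].

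Call a function of finite sets *$j$-multiplicative* if it has the form
$$u(\beta)=\prod_{S\subseteq\beta,\ 1\le|S|\le j}a_S,\qquad a_S>0.$$

**Lemma A.1.** *For all $k$ and $m$ there is $M$ with the following property. If $k$-multiplicative functions $u_1,\dots,u_m$ on the subsets of $\{1,\dots,M\}$ take $m$ distinct values at every non-empty set, then they are linearly independent.*

*Proof.* Suppose that there is a counterexample for every $M$. An ultraproduct gives a counterexample defined on all finite subsets of $\mathbb N$, with values and coefficients in a real closed field $K$.

There is an ultrafilter on the non-empty finite subsets of $\mathbb N$ that is idempotent under union and contains $\{\beta:\min\beta>i\}$ for every $i$ [13]. We say "for almost all $\beta$" with respect to it. Idempotence means that a property of almost all sets holds, for almost all $\gamma$, of $\gamma\cup\beta$ for almost all $\beta$.

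Identifying $K$-valued functions that agree almost everywhere gives a field $\Omega$. Write $\sigma u(\beta)=u(\gamma\cup\beta)$. Any given identity in $\Omega$ between specified functions remains true after applying $\sigma$, for almost all $\gamma$. We fix representatives below and shift only finitely many identities.

Let $G_j$ be the group of elements of $\Omega$ represented by $j$-multiplicative functions. It is a vector space over $\mathbb Q$, written multiplicatively, because positive elements of $K$ have unique positive roots. If $u$ is $j$-multiplicative and $j\ge1$, then in $\Omega$
$$\sigma u=u(\gamma)\,u\,u'\quad\text{for some }u'\in G_{j-1}.\tag{3}$$
Indeed, for $\beta$ disjoint from $\gamma$, the factor $u'(\beta)$ collects those $S$ that meet both sets.

We show by induction that the elements of $G_j$ are linearly independent over $K$. For $j=k$ this is the required contradiction. The case $G_0=\{1\}$ is clear.

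Assume the claim for $j-1$, so that the span $\Lambda$ of $G_{j-1}$ is its group ring. If the claim fails for $j$, take a shortest relation $\sum_{i=1}^rA_iv_i=0$, with non-zero $A_i\in\Lambda$ and with $v_i\in G_j$ in distinct cosets of $G_{j-1}$. Since $\Omega$ is a field, $r\ge2$.

By (3), each $\lambda_i=\sigma v_i/v_i$ is a scalar times an element of $G_{j-1}$, and $\sigma A_i\in\Lambda$. Shifting gives a second relation $\sum(\sigma A_i)\lambda_iv_i=0$. Eliminating $v_1$ between the two leaves a shorter relation, whose coefficients must vanish. Hence, for almost all $\gamma$,
$$(\sigma A_1)\lambda_1A_2=(\sigma A_2)\lambda_2A_1.\tag{4}$$

Give each quotient $G_i/G_{i-1}$ a group ordering, and order $G_{j-1}$ lexicographically, with higher $i$ dominant. Consider distinct group elements $g,g'$ occurring in $A_1$, or in $A_2$. Their ratio lies in some $G_i\setminus G_{i-1}$. By (3), for almost all $\gamma$, shifting changes this ratio only by a scalar and an element of $G_{i-1}$. So shifting preserves the order of the terms of $A_1$ and of $A_2$.

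Let $g_1,g_2$ be their leading group elements. Comparing leading terms in (4) gives $(\sigma g_1)\lambda_1g_2=(\sigma g_2)\lambda_2g_1$. That is, $h=g_1v_1/(g_2v_2)$ satisfies $\sigma h=h$. By (3), $h(\gamma)h'=1$ for some $h'\in G_{j-1}$, and the induction hypothesis forces $h(\gamma)=1$. This holds for almost all $\gamma$, so $h=1$ in $\Omega$. Then $v_1$ and $v_2$ lie in the same coset, a contradiction. □

Call a non-constant function on a finite product space *$r$-spread* if it has $r$ non-zero terms $h_A$ of its highest order, on pairwise disjoint sets $A$.

**Lemma A.2.** *For all $k$ and $m$ there is $r$ with the following property. Take at most $m$ positive functions on a finite product space, whose logarithms have order at most $k$. If every log-ratio of two of them is $r$-spread, then they are linearly independent.*

*Proof.* We use the following anti-concentration theorem [15]. Suppose that a real multilinear polynomial of degree $j$, where $1\le j\le k$, has $r_0$ disjoint monomials of degree $j$. Then the probability that it takes any given value at a uniform point of the Boolean cube is at most a quantity $\epsilon_k(r_0)$, which tends to zero as $r_0\to\infty$.

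Take $M$ large enough for Lemma A.1 with up to $m$ functions. Choose $r_0$ with $2^Mm^2\epsilon_k(r_0)<1$. If $r$ is large enough, we can greedily choose $r_0$ highest-order terms for each log-ratio and each $i\le M$, with all the chosen sets disjoint. Let $V_i$ be the union of the sets chosen for $i$.

By Lemma 3.2(i), on each chosen set we can select two levels $x_v,x'_v$ per variable so that the corresponding term has non-zero alternating sum. Complete $x$ arbitrarily, and draw the $y_v$ independently and uniformly from $\{x_v,x'_v\}$. For $\beta\subseteq\{1,\dots,M\}$, let $x^\beta$ equal $y$ on $\bigcup_{i\in\beta}V_i$ and $x$ elsewhere.

For non-empty $\beta$, a given log-ratio takes the same value at $x^\beta$ as at $x$ with probability at most $\epsilon_k(r_0)$. So for some $y$ this never happens. For that $y$, the functions $\beta\mapsto u(x^\beta)/u(x)$ are $k$-multiplicative and take distinct values at every non-empty $\beta$. Lemma A.1 applies. □

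*Proof of Theorem 3.4.* Let $J_0$ be the set from Theorem 3.1. Choose margins $q_1,\dots,q_m$ from the fibre that represent its conditional tables, where $m\le2^{k(d-1)}$. Take $r$ from Lemma A.2.

Build a decision tree that first reveals $x_{J_0}$. Suppose that on the current slice of $\mathcal X$ some $\log(q_i/q_j)$ is non-constant but not $r$-spread. Reveal the variables in a maximal disjoint family of its highest-order terms. There are fewer than $kr$ of these variables, and they meet every highest-order term. The order of this log-ratio therefore falls on every branch.

Restriction never raises an order, so each branch ends after at most $k\binom m2$ such rounds. Let $J$ be the set of all variables in the tree. Its size is bounded in terms of $k$, $b$ and $d$.

On the slice at a leaf, every margin from the fibre is proportional to one of the $q_i$. By Lemma A.2, the distinct lines spanned by these restrictions are linearly independent. They lie in the restriction of the span of the strata, so there are at most $d$ of them. Each value $x_J$ determines a leaf, which proves the first assertion.

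A union of linearly independent lines is defined by equations of degree at most two. Impose these equations, for all leaves, on the affine space of Step 1 in the proof of Theorem 3.1. By Bézout's inequality there are at most $2^{d-1}$ irreducible components. At each leaf, an irreducible component restricts into a single line. So all positive points of a component have the same table $q(x_{V\setminus J}\mid x_J)$, which proves the second assertion. □
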